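\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}

\title{A Short Proof of Asymptotic Efficiency Bounds\\ for Adaptive and Stratified Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{armstrong} showed that neither stratification nor adaptive treatment
assignment can improve on the \citet{hahn} bound evaluated at the best
propensity score. We give a short proof of his likelihood expansion, his local
asymptotic normality theorem and the resulting bounds, with no added
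assumptions. The proof works with the characteristic function of the error in
the expansion. A Taylor expansion for a single observation and one telescoping
sum give both the expansion and the normal limit. No martingale limit theorem is
needed, and the classical expansion for iid data is not used.
\end{abstract}

\section{Introduction}

Experimenters often match units on covariates, or let early outcomes determine
how later units are treated. The resulting observations are dependent, so the
variance bound of \citet{hahn} for the average treatment effect (ATE) does not
directly cover them. \citet{armstrong} proved that this bound, once minimized
over the propensity score, nevertheless holds for all such designs, and he
extended it to multiple treatments and budget constraints. These conclusions
rest on a quadratic expansion of the log likelihood ratio that is valid for
every assignment rule, together with the local asymptotic normality (LAN) result
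that follows from it. Both have since been used to study stratified designs
\citep{bai}.

Armstrong's proof adapts Le Cam's argument to dependent data. It expands a sum
of logarithms and controls the Taylor remainder using the proof of Theorem 7.2
in \citet{vdv}. Three further error sums are then handled by an orthogonality
argument, a first moment bound and the martingale law of large numbers of
\citet{andrews}. Normality comes from a martingale central limit theorem,
applied to one array of length $2n$ and another of length $3n$. How much of this
is needed?

This paper obtains the same results from one calculation. We place the error of
the expansion and the score together inside a complex exponential. The
exponential is bounded, and it is a product over observations. Removing its
factors one at a time leaves a quantity that involves a single observation and
does not involve the design, and a second order Taylor expansion shows that this
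quantity is $o(1/n)$. The outcome is a limit with two real arguments. Setting
one argument to zero gives the likelihood expansion, and setting the other to
zero gives the normal limit. We never have to control a largest summand or a sum
of squared scores, or to check a Lindeberg condition. Apart from basic
integration theory, the proof of LAN uses only the iid weak law of large numbers
and L\'evy's continuity theorem.

Several ingredients are borrowed. Telescoping conditional characteristic
functions is the classical way to prove limit theorems for dependent sums; see
the proof of Theorem 35.12 in \citet{billingsley} and the principle of
conditioning of \citet{jakubowski}. Our use of the fact that root densities have
unit norm goes back to Le Cam and is explained by \citet{pollard}. The Gaussian
augmentation in Corollary \ref{cor:lan}(ii), and the calculation of the
information in the least favorable submodels, are Armstrong's. What we add is to
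apply the characteristic function argument to the error of the expansion itself,
jointly with the score. We also use the information in the unobserved potential
outcomes to keep every term bounded, which avoids truncation and stopping.

Other papers prove related results for adaptively collected data.
\citet{hallin} give general conditions for a quadratic expansion, which
\citet{akker} verify for bandits. That route is brief because the expansion is
quoted, and it still requires a separate central limit theorem.
\citet{christensen} prove an expansion for adaptive regression designs using
Lenglart's inequality and a fourth moment condition on the score. \citet{shen}
prove a LAN theorem along Le Cam's lines, by controlling a sum of squares and a
largest summand. \citet{li} give a Cram\'er--Rao type bound in terms of the
average propensity score of a design. Their bound concerns the variance of
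locally unbiased estimators, while the results below cover all estimators and
all subconvex losses.

Section \ref{sec:informal} explains the idea in a special case. Section
\ref{sec:main} states the expansion and the LAN result. Sections \ref{sec:ate}
and \ref{sec:general} state the efficiency bounds, and Section \ref{sec:scope}
comments on the scope of the method. The appendix contains all proofs. Theorems
and corollaries carry the same numbers as their counterparts in
\citet{armstrong}.

\section{Informal Description of the Argument in a Simple Case}\label{sec:informal}

Suppose that treatment is binary, that all densities are positive and that the
distribution of the covariate $X_k$ is known. We index units by $k$ and write
$\ii=\sqrt{-1}$. If unit $k$ receives treatment $w$, it contributes one term to
the log likelihood ratio and one term to the proposed quadratic approximation.
Call their difference $\rho_{n,k}(w)$. Like a potential outcome, this difference
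is defined whether or not $w$ is assigned. The total error under assignments
$W_{n,1},\ldots,W_{n,n}$ is $R_n=\sum_k\rho_{n,k}(W_{n,k})$.

Add the terms of $R_n$ one at a time. When the $k$th term is added, the earlier
terms and the assignment $W_{n,k}$ are already determined, and the earlier terms
enter $e^{\ii tR_n}$ through a factor of modulus one. Conditioning on the past
and summing over the possible assignments gives
\begin{equation}\label{eq:informal}
 \bigl|Ee^{\ii tR_n}-1\bigr|
 \le n\sum_{w\in\{0,1\}}E\Bigl|E\bigl[e^{\ii t\rho_{n,1}(w)}\mid X_1\bigr]-1\Bigr| .
\end{equation}
The design does not appear on the right. Although $\rho_{n,1}(w)$ need not have
any moments, its complex exponential is bounded, so we may expand under the
expectation. Doing so shows that the right side tends to zero, and hence that
$R_n\to0$ in probability. The formal proof carries the score along in the same
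exponential, and thereby obtains its limit distribution as well.

\section{Setup and Main Results}\label{sec:main}

The setting and assumptions are those of \citet{armstrong}.

\subsection{Sampling and Treatment Assignment}

Let $\W$ be a finite set of treatments. The vectors
$(X_k,\{Y_k(w)\}_{w\in\W})$ of covariates and potential outcomes are iid over
$k=1,\ldots,n$. A randomization device $U$ is independent of them. Unit $k$
receives treatment $W_{n,k}\in\W$ and reveals $Y_{n,k}=Y_k(W_{n,k})$. Write
\[
 \F_{n,k}=\sigma(U,X_1,\ldots,X_n,Y_{n,1},\ldots,Y_{n,k}),\qquad k=0,\ldots,n.
\]
A \emph{design} is any rule that makes each $W_{n,k}$ a measurable function of
the variables generating $\F_{n,k-1}$. It may change arbitrarily with $n$. The
\emph{data} are the variables generating $\F_{n,n}$. The option of leaving a
unit out is represented by a treatment $-1\in\W$ with $Y_k(-1)=0$.

The field $\F_{n,k-1}$ contains $\sigma(X_k)$, and it is contained in the field
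generated by $X_k$, $U$ and the other units. By independence, for each $w$,
\begin{equation}\label{eq:fresh}
 \text{the law of $Y_k(w)$ given $\F_{n,k-1}$ equals its law given $X_k$.}
\end{equation}

\subsection{Submodel and Likelihood Ratio}

The population is indexed by $\theta$ in a neighborhood of
$\theta^*\in\mathbb{R}^d$. The design and the law of $U$ do not depend on
$\theta$. Let $f_X(x;\theta)$ be the density of $X_k$ with respect to $\nu_X$,
and let $f_w(y|x;\theta)$ be the conditional density of $Y_k(w)$ with respect to
$\nu_w$. Unless a subscript says otherwise, probabilities, expectations and
stochastic limits are taken under $\theta^*$, and $P_X$ is the law of $X_k$
under $\theta^*$. The only regularity condition is differentiability in
quadratic mean.

\begin{assumption}\label{as:qmd}
There are square integrable scores $s_X(x)$ and $s_w(y|x)$, $w\in\W$, such that,
as $\delta\to0$,
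\begin{align*}
 \Bigl\|\sqrt{f_X(\cdot\,;\theta^*+\delta)}
   -\bigl(1+\tfrac12\delta's_X\bigr)\sqrt{f_X(\cdot\,;\theta^*)}\Bigr\|_{L^2(\nu_X)}
   &=o(|\delta|),\\
 \Bigl\|\sqrt{f_w(\cdot|\cdot\,;\theta^*+\delta)}
   -\bigl(1+\tfrac12\delta's_w\bigr)\sqrt{f_w(\cdot|\cdot\,;\theta^*)}\Bigr\|_{L^2(P_X\times\nu_w)}
   &=o(|\delta|).
\end{align*}
\end{assumption}

Let $I_X=E[s_Xs_X']$ and $I_w(x)=E[s_ws_w'\mid X_k=x]$, where $s_X=s_X(X_k)$ and
$s_w=s_w(Y_k(w)|X_k)$. The normalized score and the realized information of the
experiment are
\[
 \Delta_n=\frac1{\sqrt n}\sum_{k=1}^n\bigl[s_X(X_k)+s_{W_{n,k}}(Y_{n,k}|X_k)\bigr],
 \qquad
 \tilde I_n=I_X+\frac1n\sum_{k=1}^nI_{W_{n,k}}(X_k).
\]
Take $\theta_n=\theta^*+h_n/\sqrt n$ with $h_n\to h$. Property \eqref{eq:fresh}
holds under every $\theta$. Multiplying successive conditional densities
therefore shows that the log likelihood ratio of the data is
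\[
 \ell_n=\sum_{k=1}^n\log\frac{f_X(X_k;\theta_n)}{f_X(X_k;\theta^*)}
 +\sum_{k=1}^n\log\frac{f_{W_{n,k}}(Y_{n,k}|X_k;\theta_n)}{f_{W_{n,k}}(Y_{n,k}|X_k;\theta^*)}.
\]
Supports may depend on $\theta$, so $\ell_n$ can equal $-\infty$.

\subsection{Expansion and Local Asymptotic Normality}

\begin{theorem}\label{thm:expansion}
If Assumption \ref{as:qmd} holds, then for every sequence of designs and every
$h_n\to h$,
\[
 \ell_n=h'\Delta_n-\tfrac12h'\tilde I_nh+o_P(1).
\]
\end{theorem}

We call a sequence of experiments \emph{LAN with information $J$} if there are
statistics $\Gamma_n\to_dN(0,J)$ such that, whenever $h_n\to h$, the log
likelihood ratio of $\theta_n$ to $\theta^*$ equals
$h'\Gamma_n-h'Jh/2+o_P(1)$. In particular, the log likelihood ratio then has the
limit law $N(-h'Jh/2,h'Jh)$. For a symmetric matrix $M$, let $M_+$ be the matrix
obtained by replacing its negative eigenvalues with zero. The relation
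$\tilde I_n\le J+o_P(1)$ means that $(\tilde I_n-J)_+\to_p0$.

\begin{corollary}\label{cor:lan}
Let Assumption \ref{as:qmd} hold, and let $J$ be a nonrandom positive
semidefinite matrix.
\begin{itemize}
\item[(i)] If $\tilde I_n\to_pJ$, the experiments are LAN with information $J$,
with $\Gamma_n=\Delta_n$.
\item[(ii)] If $\tilde I_n\le J+o_P(1)$, one can adjoin a random vector
$Z^{(n)}$ to the data, without changing the law of the data under any $\theta$,
so that the enlarged experiments are LAN with information $J$.
\end{itemize}
\end{corollary}

\begin{remark}
Armstrong states these results for $h_n=h$ and positive definite $J$. The proof
below makes no use of either restriction.
\end{remark}

\section{Efficiency Bound for the Average Treatment Effect}\label{sec:ate}

Let $\W=\{0,1\}$, let $\theta$ be scalar, and let
$\tau(\theta)=E_\theta[Y_k(1)-Y_k(0)]$. Write $m(x,w)$ and $\sigma^2(x,w)$ for
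the mean and variance of $Y_k(w)$ given $X_k=x$ under $\theta^*$. Hahn's bound
for the propensity score $e(\cdot)$ is
\[
 v_e=\var\bigl(m(X_k,1)-m(X_k,0)\bigr)
 +E\left[\frac{\sigma^2(X_k,1)}{e(X_k)}+\frac{\sigma^2(X_k,0)}{1-e(X_k)}\right].
\]
It is minimized by the Neyman allocation $e^*$, which solves
\begin{equation}\label{eq:neyman}
 \frac{\sigma^2(x,1)}{e^*(x)^2}=\frac{\sigma^2(x,0)}{(1-e^*(x))^2}.
\end{equation}
The least favorable submodel for this allocation has scores\footnote{Armstrong
displays $s_0$ with the opposite sign. Theorem \ref{thm:ate} and its proof hold
with either sign.}
\begin{equation}\label{eq:atescores}
 s_X=m(x,1)-m(x,0)-\tau(\theta^*),\qquad
 s_1=\frac{y-m(x,1)}{e^*(x)},\qquad
 s_0=-\frac{y-m(x,0)}{1-e^*(x)}.
\end{equation}

\begin{theorem}\label{thm:ate}
Let Assumption \ref{as:qmd} hold with the scores \eqref{eq:atescores}, where
$e^*$ satisfies \eqref{eq:neyman}. For every sequence of designs, the
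experiments are LAN with information $v_{e^*}$.
\end{theorem}

A loss function $L:\mathbb{R}\to[0,\infty]$ is \emph{subconvex} if its sublevel
sets are closed, convex and symmetric about zero.

\begin{corollary}\label{cor:ate}
In the setting of Theorem \ref{thm:ate}, put $v=v_{e^*}$ and suppose that
\begin{equation}\label{eq:deriv}
 \tau(\theta^*+\delta)-\tau(\theta^*)=v\delta+o(\delta).
\end{equation}
Then, for all sequences of designs and estimators $\hat\tau_n$ and all subconvex
$L$,
\begin{equation}\label{eq:minimax}
 \sup_{\substack{A\subset\mathbb{R}\\ A\text{ finite}}}\liminf_{n\to\infty}\max_{h\in A}
 E_{\theta^*+h/\sqrt n}\,L\Bigl(\sqrt n\bigl[\hat\tau_n-\tau(\theta^*+h/\sqrt n)\bigr]\Bigr)
 \ge\int L\,dN(0,v).
\end{equation}
\end{corollary}

\section{Several Treatments and Cost Constraints}\label{sec:general}

Now let $\W$ be any finite set. In this section, sums over $w$ run over
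$\W\setminus\{-1\}$.\footnote{To let nonassignment carry a cost and enter these
sums, relabel it as an ordinary treatment whose outcome is constant.} For a
given function $a$, the target is
$\tau(\theta)=\sum_wE_\theta\,a(X_k,Y_k(w),w)$. Let $m(x,w)$ and $\sigma^2(x,w)$
now be the mean and variance of $a(X_k,Y_k(w),w)$ given $X_k=x$. Independent
assignment with probabilities $p(x,w)$ has the variance bound
\[
 v_p=\var\Bigl(\sum_wm(X_k,w)\Bigr)+\sum_wE\,\frac{\sigma^2(X_k,w)}{p(X_k,w)}.
\]
Given a vector of costs $r(x,w)$ and a vector of budgets $c$, consider
minimizing $v_p$ subject to $\sum_wp(x,w)\le1$ and
$\sum_wE[p(X_k,w)r(X_k,w)]\le c$. With multipliers $\lambda(x)\ge0$ and
$\mu\ge0$, the Kuhn--Tucker conditions for a solution $p^*$ are
\begin{gather}
 \frac{\sigma^2(x,w)}{p^*(x,w)^2}=\lambda(x)+\mu'r(x,w)\qquad(w\ne-1),\label{eq:foc}\\
 \lambda(x)\sum_wp^*(x,w)=\lambda(x),\qquad
 \mu'\sum_wE[p^*(X_k,w)r(X_k,w)]=\mu'c.\label{eq:slack}
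\end{gather}
The least favorable submodel has $s_{-1}=0$ and
\begin{equation}\label{eq:genscores}
 s_X=\sum_w\bigl[m(x,w)-Em(X_k,w)\bigr],\qquad
 s_w=\frac{a(x,y,w)-m(x,w)}{p^*(x,w)}\quad(w\ne-1).
\end{equation}
A general design is required to meet the budget only in the limit:
\begin{equation}\label{eq:budget}
 \frac1n\sum_{k=1}^n\sum_w1\{W_{n,k}=w\}\,r(X_k,w)\le c+o_P(1).
\end{equation}

\begin{theorem}\label{thm:general}
Let Assumption \ref{as:qmd} hold with the scores \eqref{eq:genscores}, where
$p^*$ satisfies \eqref{eq:foc} and \eqref{eq:slack}. For every sequence of
designs obeying \eqref{eq:budget}, the experiments, enlarged as in Corollary
\ref{cor:lan}(ii), are LAN with information $v_{p^*}$.
\end{theorem}

\begin{corollary}\label{cor:general}
In the setting of Theorem \ref{thm:general}, let $\tau(\theta)$ be any real
parameter that satisfies \eqref{eq:deriv} with $v=v_{p^*}$. Then
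\eqref{eq:minimax} holds with $v=v_{p^*}$ for all estimators and all subconvex
$L$.
\end{corollary}

\section{Scope and limitations}\label{sec:scope}

The argument uses only two facts about the design: property \eqref{eq:fresh},
and that $W_{n,k}$ is chosen before the outcome of unit $k$ is seen. As in
\eqref{eq:informal}, the error bound is the same for every design. This depends
on $\W$ being finite, since we bound the error at the chosen treatment by the
sum of the errors at all treatments. Designs with a continuum of treatments, as
in \citet{christensen}, would need a further condition. The results are lower
bounds. For designs and estimators that attain them, see Section 6 of
\citet{armstrong}.

\begin{thebibliography}{99}

\bibitem[Andrews(1988)]{andrews}
Andrews, D. W. K. (1988). Laws of large numbers for dependent non-identically
distributed random variables. \emph{Econometric Theory} 4, 458--467.

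\bibitem[Armstrong(2022)]{armstrong}
Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of
experimental designs. arXiv:2205.02726, version dated May 2026.

\bibitem[Bai et~al.(2023)]{bai}
Bai, Y., J. Liu, A. M. Shaikh and M. Tabord-Meehan (2023). On the efficiency of
highly stratified experiments. arXiv:2307.15181.

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}, 3rd ed. Wiley.

\bibitem[Christensen et~al.(2023)]{christensen}
Christensen, D., E. A. Stoltenberg and N. L. Hjort (2023). Asymptotic properties
of adaptive designs through differentiability in quadratic mean.
arXiv:2312.13387.

\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric
estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

\bibitem[Hallin et~al.(2015)]{hallin}
Hallin, M., R. van den Akker and B. J. M. Werker (2015). On quadratic expansions
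of log-likelihoods and a general asymptotic linearity result. In
\emph{Mathematical Statistics and Limit Theorems}, 147--165. Springer.

\bibitem[Jakubowski(1986)]{jakubowski}
Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of
random variables. \emph{Annals of Probability} 14, 902--915.

\bibitem[Li and Simchi-Levi(2026)]{li}
Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential
experiments: characterization and design via average propensity.
arXiv:2606.31190.

\bibitem[Pollard(1997)]{pollard}
Pollard, D. (1997). Another look at differentiability in quadratic mean. In
\emph{Festschrift for Lucien Le Cam}, 305--314. Springer.

\bibitem[Shen et~al.(2026)]{shen}
Shen, Z., H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut (2026).
Efficient inference after directionally stable adaptive experiments.
arXiv:2602.21478.

\bibitem[van den Akker et~al.(2025)]{akker}
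van den Akker, R., B. J. M. Werker and B. Zhou (2025). Local asymptotic
normality for multi-armed bandits. arXiv:2512.12192.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:expansion}}

Fix $t,u\in\mathbb{R}$ and put $\kappa=(\ii t+u^2)/2$. We set $0^{\ii t}=0$ for
every $t$, including $t=0$.

We begin with one observation. Let $(X,Y)$ stand either for $(X_1,Y_1(w))$, or
for the pair in which $X$ is a constant and $Y=X_1$. In both cases, let $f_n$
and $f$ be the densities of $Y$ given $X$ under $\theta_n$ and $\theta^*$, let
$\nu$ be the dominating measure, and let $s$ be the score. Evaluating these
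functions at $(X,Y)$, define
\[
 g=h's,\qquad q(X)=E[g^2\mid X],\qquad
 \zeta=(f_n/f)^{\ii t}\,e^{\ii(u-t)g/\sqrt n}.
\]
Note that $|\zeta|\le1$.

\begin{lemma}\label{lem:one}
$E\bigl|E[\zeta\mid X]-e^{-\kappa q(X)/n}\bigr|=o(1/n)$.
\end{lemma}

\begin{proof}
By Assumption \ref{as:qmd}, $2\sqrt n(\sqrt{f_n}-\sqrt f)\to g\sqrt f$ in $L^2$
of the product of the law of $X$ and $\nu$. Hence
$g_n=2\sqrt n(\sqrt{f_n/f}-1)\to g$ in $L^2(P)$. Both densities integrate to
one, and $L^2$ convergence implies $L^1$ convergence of squares, so
\begin{equation}\label{eq:mean}
 \sqrt n\,E[g_n\mid X]=2n\Bigl(\int\sqrt{f_nf}\,d\nu-1\Bigr)
 =-n\int\bigl(\sqrt{f_n}-\sqrt f\bigr)^2d\nu\;\to\;-\frac{q(X)}4\quad\text{in }L^1.
\end{equation}
Dividing by $\sqrt n$ shows that $E[g\mid X]=0$.

For $\alpha\ge-2$ and $\beta\in\mathbb{R}$, let
$F(\alpha,\beta)=(1+\alpha/2)^{2\ii t}e^{\ii(u-t)\beta}$ and
$\gamma=t\alpha+(u-t)\beta$. Taylor's formula at the origin gives
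\begin{equation}\label{eq:taylor}
 F(\alpha,\beta)-1-\ii\gamma=-\ii t\alpha^2/4-\gamma^2/2+o(\alpha^2+\beta^2).
\end{equation}
The modulus of the left side is at most $C(\alpha^2+\beta^2)$ everywhere, for a
constant $C$. Near the origin this follows from \eqref{eq:taylor}, and elsewhere
it follows from the bound $2+|\gamma|$.

Now $\zeta=F(g_n/\sqrt n,g/\sqrt n)$. By \eqref{eq:taylor},
\[
 D_n:=n(\zeta-1)-\ii\sqrt n\,[tg_n+(u-t)g]\;\to_p\;-(\ii t/4+u^2/2)\,g^2 .
\]
This convergence also holds in $L^1$, because $|D_n|\le C(g_n^2+g^2)$ and this
bound is uniformly integrable. Taking conditional expectations and using
\eqref{eq:mean},
\[
 n\bigl(E[\zeta\mid X]-1\bigr)=E[D_n\mid X]+\ii t\sqrt n\,E[g_n\mid X]
 \;\to\;-\kappa q(X)\quad\text{in }L^1.
\]
The sequence $n(e^{-\kappa q(X)/n}-1)$ has the same $L^1$ limit by dominated
convergence, since $|e^{-z}-1|\le|z|$ when $\operatorname{Re}z\ge0$.
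Subtracting proves the lemma.
\end{proof}

We now pass to the whole sample. Put $q_X=h'I_Xh$ and $q_w(x)=h'I_w(x)h$, and
define
\[
 V_n=h'\tilde I_nh,\qquad R_n=\ell_n-h'\Delta_n+V_n/2,\qquad
 B_n=q_X+\frac1n\sum_{k=1}^n\sum_{w\in\W}q_w(X_k).
\]
Thus $B_n$ counts the information from every treatment, assigned or not. It is
$\F_{n,0}$-measurable, it satisfies $B_n\ge V_n\ge0$, and $B_n\to_pb:=EB_1$ by
the law of large numbers.

\begin{lemma}\label{lem:all}
For every sequence of designs,
\[
 E\Bigl[1\{\ell_n>-\infty\}\exp\bigl\{\ii tR_n+\ii uh'\Delta_n-u^2(B_n-V_n)/2\bigr\}\Bigr]
 \to e^{-u^2b/2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_{k,X}$ and $\zeta_{k,w}$ be the versions of $\zeta$ formed from $X_k$
and from $(X_k,Y_k(w))$. Writing $W_k=W_{n,k}$, set
\[
 T_0=e^{-u^2B_n/2}\,e^{\kappa q_X}\prod_{k=1}^n\zeta_{k,X},\qquad
 H_k=T_{k-1}\,e^{\kappa q_{W_k}(X_k)/n},\qquad T_k=H_k\,\zeta_{k,W_k}.
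\]
Multiplying out shows that $T_n$ is the variable inside the expectation in the
lemma. Each $H_k$ is $\F_{n,k-1}$-measurable, and
$|H_k|\le e^{u^2(V_n-B_n)/2}\le1$. Moreover,
\[
 T_k-T_{k-1}=H_k\sum_{w\in\W}1\{W_k=w\}\bigl(\zeta_{k,w}-e^{-\kappa q_w(X_k)/n}\bigr).
\]
Condition on $\F_{n,k-1}$, apply \eqref{eq:fresh} and sum over $k$. By Lemma
\ref{lem:one},
\[
 |ET_n-ET_0|\le n\sum_{w\in\W}E\bigl|E[\zeta_{1,w}\mid X_1]-e^{-\kappa q_w(X_1)/n}\bigr|\to0 .
\]
By bounded convergence and the independence of the $X_k$,
\[
 ET_0=e^{-u^2b/2}\bigl(e^{\kappa q_X/n}E\zeta_{1,X}\bigr)^n+o(1).
\]
Lemma \ref{lem:one} with constant $X$ shows that the term in parentheses is
$1+o(1/n)$. Hence $ET_0\to e^{-u^2b/2}$.
\end{proof}

To prove the theorem, take $u=0$ in Lemma \ref{lem:all}. This gives
$E[1\{\ell_n>-\infty\}e^{\ii tR_n}]\to1$ for every $t$. The case $t=0$ shows
that $P(\ell_n=-\infty)\to0$, and L\'evy's continuity theorem then yields
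$R_n\to_p0$. \qed

\subsection{Proof of Corollary \ref{cor:lan}}

We treat both parts together. Let $\Sigma_n=0$ in case (i) and
$\Sigma_n=(J-\tilde I_n)_+$ in case (ii). In case (ii),
$\tilde I_n+\Sigma_n-J=(\tilde I_n-J)_+$. So in both cases $\Sigma_n$ is a
positive semidefinite function of the data with $\tilde I_n+\Sigma_n\to_pJ$, and
in particular $\Sigma_n=O_P(1)$.

Under $\theta$, and given the data, let $Z^{(n)}$ be normal with mean
$\sqrt n\,\Sigma_n^{1/2}(\theta-\theta^*)$ and identity covariance. The law of
the data is unaffected. Put $\Gamma_n=\Delta_n+\Sigma_n^{1/2}Z^{(n)}$. By
Theorem \ref{thm:expansion}, the enlarged experiment has log likelihood ratio
\[
 \ell_n+h_n'\Sigma_n^{1/2}Z^{(n)}-\tfrac12h_n'\Sigma_nh_n
 =h'\Gamma_n-\tfrac12h'Jh+o_P(1).
\]
In case (i) the left side is just $\ell_n$, and $\Gamma_n=\Delta_n$.

It remains to find the limit law of $\Gamma_n$. Under $\theta^*$, the vector
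$Z^{(n)}$ is standard normal and independent of the data. Therefore, for every
$h$,
\begin{align*}
 Ee^{\ii h'\Gamma_n}
 &=E\exp\{\ii h'\Delta_n-h'\Sigma_nh/2\}\\
 &=e^{(b-h'Jh)/2}\,E\exp\{\ii h'\Delta_n-(B_n-V_n)/2\}+o(1)
 \;\to\;e^{-h'Jh/2}.
\end{align*}
The second equality holds by bounded convergence, because $h'\Sigma_nh$ and
$B_n-V_n+h'Jh-b$ differ by $o_P(1)$ and are both bounded below by a constant.
The limit is Lemma \ref{lem:all} with $t=0$ and $u=1$, where the indicator can
be dropped since $P(\ell_n=-\infty)\to0$. By the continuity theorem,
$\Gamma_n\to_dN(0,J)$. \qed

\subsection{Proof of Theorem \ref{thm:ate}}

The two sides of \eqref{eq:neyman} are $I_1(x)$ and $I_0(x)$. Call their common
value $\lambda(x)$. Then $\tilde I_n=I_X+n^{-1}\sum_k\lambda(X_k)$ for every
design, and
\[
 \lambda(x)=e^*(x)I_1(x)+(1-e^*(x))I_0(x)
 =\frac{\sigma^2(x,1)}{e^*(x)}+\frac{\sigma^2(x,0)}{1-e^*(x)}.
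\]
Hence $\tilde I_n\to_pI_X+E\lambda(X_1)=v_{e^*}$, and Corollary \ref{cor:lan}(i)
applies. \qed

\subsection{Proof of Theorem \ref{thm:general}}

For $w\ne-1$, the left side of \eqref{eq:foc} is $I_w(x)$. Multiply
\eqref{eq:foc} by $p^*(x,w)$, sum over $w\ne-1$ and integrate over $x$. By
\eqref{eq:slack}, $\lambda(X_1)$ is integrable and
$v_{p^*}=I_X+E\lambda(X_1)+\mu'c$. Since $I_{-1}=0$, $\lambda\ge0$ and
$\mu\ge0$, the budget condition \eqref{eq:budget} gives
\begin{align*}
 \tilde I_n&=I_X+\frac1n\sum_{k:\,W_{n,k}\ne-1}\bigl[\lambda(X_k)+\mu'r(X_k,W_{n,k})\bigr]\\
 &\le I_X+\frac1n\sum_{k=1}^n\lambda(X_k)+\mu'c+o_P(1)=v_{p^*}+o_P(1).
\end{align*}
Corollary \ref{cor:lan}(ii) now applies with $J=v_{p^*}$. \qed

\subsection{Proof of Corollaries \ref{cor:ate} and \ref{cor:general}}

Like Armstrong, we pass from LAN to a risk bound by the H\'ajek--Le Cam local
asymptotic minimax theorem \citep[Theorem 3.11.5]{vdvw}. For scalar $\theta$ it
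says the following. If a sequence of experiments is LAN with information $J>0$,
and $\sqrt n[\tau(\theta^*+h/\sqrt n)-\tau(\theta^*)]\to\dot\tau h$ for each
$h$, then the left side of \eqref{eq:minimax} is at least
$\int L\,dN(0,\dot\tau^2/J)$ for all estimators and all subconvex $L$.

Theorems \ref{thm:ate} and \ref{thm:general} give $J=v$, and \eqref{eq:deriv}
gives $\dot\tau=v$. Thus $\dot\tau^2/J=v$ when $v>0$. For Corollary
\ref{cor:general} we apply the theorem to the enlarged experiments, in which an
estimator that ignores $Z^{(n)}$ has the same risk as before. When $v=0$, the
right side of \eqref{eq:minimax} is $L(0)=\min L$, and the inequality is
trivial. \qed

\end{document}
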